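# Chemical Reaction Networks without Hidden Layers Need Crosstalk to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaffard and Sbalzarini designed a chemical reaction network that has no hidden layer, trains each of its $K$ classes in isolation, and is asymptotically optimal for an average measure of output contrast. We determine how much classification accuracy such a design can guarantee. On tasks that the network could solve perfectly with suitable weights, the best worst-case accuracy lies between $2/K$ and $3/K$, whatever the learning rule and the training time. More generally, let $\omega$ be the largest number of classes whose labels all influence one another's weights. We prove that the best worst-case accuracy is $\omega/K$ up to a factor $O(\log_{\omega+1}K)$, and that this factor cannot be removed. Accuracy bounded away from zero therefore requires mutual crosstalk among a constant fraction of the classes. One shared species is enough to provide this crosstalk and to solve every such task.

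## 1 Introduction

Crosstalk between biochemical pathways is usually something to avoid. Pathways that share no species can be designed, tested and added one at a time. It is therefore tempting to build a chemical classifier from insulated modules, one per class, and to let the module with the largest output decide. But can modules that never exchange a molecule learn outputs that are worth comparing?

Jaffard and Sbalzarini (2026) give evidence that they can. Their chemical reaction network (CRN) has outputs that are linear in the input fluxes, and each class adjusts its weights knowing only whether the current sample belongs to it. They prove an oracle inequality for the *network discrepancy*, the average gap between the correct output and the others. They also prove an analogue of the perceptron convergence theorem. It requires binary fluxes and the existence of weights that make every wrong output exactly zero. The spiking networks that inspired their design have similar guarantees (Jaffard et al., 2024; Jaffard, Vaiter and Reynaud-Bouret, 2024). In the first of these, correct classification is derived by assuming that the limit weights classify correctly (Corollary 3.5 there). None of these results guarantees accuracy under the usual perceptron hypothesis, which only asks that *some* weights classify correctly.

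In machine learning, training classes separately is called one-versus-all. It often works well (Rifkin and Klautau, 2004), and particular versions are known to fail. Least squares can mask a class (Hastie et al., 2009, Section 4.2), and combining the signs of $K$ halfspaces is less expressive than comparing $K$ linear scores (Daniely et al., 2012). Related limits are known for regularization in class-incremental learning (Lesort et al., 2019) and for binary decisions on Gaussian data (Papageorgiou et al., 2026). For physical classifiers, Floyd et al. (2025) and Aslyamov and Esposito (2026) bound what a device can represent. We know of no earlier bound that covers every way of training real-valued class scores separately, on tasks that those scores can represent.

Here, we prove such a bound for every pattern of interaction between classes. We keep the forward pass of Jaffard and Sbalzarini and allow any learning reactions. All that we record about these reactions is which labels can influence which weights.

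We obtain three results. First, independent classes can guarantee twice the accuracy of random guessing, but not more than three times (Theorem 6). Second, for arbitrary interactions, the guaranteed accuracy is determined up to a logarithmic factor by the largest set of mutually interacting classes (Theorem 7), and the logarithm is necessary (Proposition 8). Third, a variant of their CRN with one shared species learns every representable task (Theorem 9). Section 5.4 discusses which components cause the obstruction. All proofs are in the Appendix.

## 2 Problem setting

We write $[K]=\{1,\dots,K\}$, $\langle\cdot\rangle$ for an average, and $\mathcal P_J$ for the probability vectors on $J$. Species are in capitals and their concentrations in lowercase. We fix a number of classes $K\ge2$ and a depth $n\ge1$.

An *input set* is a finite set $\mathcal O$ of samples, each of which imposes concentrations $x^i(o)\in[0,1]$ on input species $(X^i)_{i\in I}$. A *task* is a labeling $z:\mathcal O\to[K]$ whose classes have equal sizes. Training consists of epochs, in which the samples are presented in a fixed order that does not depend on the task.

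### 2.1 Network architecture

Let $J$ be the set of $n$-element subsets of $I$. The flux of $j\in J$ is $\Phi^j(o)=\prod_{i\in j}x^i(o)$. After training, the concentrations $w^k=(w^{j\to k})_{j\in J}$ of the weight species are frozen. The output species $X^k$ is then produced by the forward pass

$$W^{j\to k}+\sum_{i\in j}X^i\longrightarrow X^k+W^{j\to k}+\sum_{i\in j}X^i .$$

Its concentration is proportional to $w^k\cdot\Phi(o)$, and the largest output determines the class. The selection phase of Jaffard and Sbalzarini multiplies each flux by a label-independent factor, which we absorb into the weights.

**Definition 1 (Feasible task).** A task $z$ is *feasible with margin* $\gamma>0$ if there are $q^1,\dots,q^K\in\mathcal P_J$ such that

$$q^{z(o)}\cdot\Phi(o)\ge q^k\cdot\Phi(o)+\gamma\qquad\text{for all }o\in\mathcal O,\ k\ne z(o).$$

Following Jaffard et al. (2024), we call $q$ a *feasible weight family*.

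## 3 Description of the chemical reaction networks

### 3.1 Wiring of the learning phase

Labels are supplied by catalysts $L^l$ and $\bar L^l$, with concentrations $\mathbb 1_{z(o)=l}$ and $\mathbb 1_{z(o)\ne l}$ while $o$ is presented. The learning phase may be any mass-action system whose solution exists throughout training. Its reactions, initial concentrations and schedule of rate constants may depend on the input set, but not on the task.

A species *acts on* another if it is a reactant in a reaction that changes the amount of the other.

**Definition 2 (Wiring).** A *wiring* is a family $S=(S_k)_{k\in[K]}$ with $k\in S_k\subset[K]$. In the wiring of a CRN, $S_k$ consists of $k$ and of the classes $l$ for which a chain of actions leads from $L^l$ or $\bar L^l$ to some $W^{j\to k}$. A wiring is *transitive* if $l\in S_k$ implies $S_l\subset S_k$.

**Definition 3 (Crosstalk number).** Two distinct classes $k,l$ are *linked* if $l\in S_k$ and $k\in S_l$. The *crosstalk number* $\omega\ge1$ is the largest size of a set of pairwise linked classes.

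In the CRN of Jaffard and Sbalzarini, the reactions of class $k$ are switched by $L^k$ and $\bar L^k$ alone. Their rate constants depend on the task only through the class sizes, which are fixed here. Its wiring is therefore $S_k=\{k\}$.

### 3.2 A learning phase with one shared species

We also consider the following variant of their CRN. It has gain species $H^{j\to k}$, one amplifier $U^k$ per class, and one species $D$ shared by all classes. Initially $h^{j\to k}=u^k=1$, $w^{j\to k}=1/|J|$ and $d=0$. Write $\mathbf X^j=\sum_{i\in j}X^i$.

Each sample is presented during four consecutive windows, of durations $1,T,1,T$. Their reactions are, for all $j$ and $k$,

$$
\begin{aligned}
&\text{1.}&& U^k+W^{j\to k}+\mathbf X^j\xrightarrow{\lambda}2U^k+W^{j\to k}+\mathbf X^j,\\
&\text{2.}&& \emptyset\to D,\qquad U^k+D\to U^k,\\
&\text{3.}&& L^k+H^{j\to k}+\mathbf X^j\xrightarrow{\eta}L^k+2H^{j\to k}+\mathbf X^j,\\
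&&& D+U^k+H^{j\to k}+\mathbf X^j\xrightarrow{\eta}D+U^k+\mathbf X^j,\\
&\text{4.}&& \emptyset\rightleftharpoons U^k .
\end{aligned}
$$

In the last window of each epoch, we also run their renormalization reactions

$$H^{j\to k}\to H^{j\to k}+W^{j\to k},\qquad H^{j'\to k}+W^{j\to k}\to H^{j'\to k}\qquad(j,j'\in J).$$

Unmarked rate constants equal $1$. Every label reaches every weight through $D$, so $\omega=K$.

## 4 Performance measures

The *accuracy* $\operatorname{acc}(w,z)$ is the fraction of samples $o$ such that $w^{z(o)}\cdot\Phi(o)>w^k\cdot\Phi(o)$ for all $k\neq z(o)$. It is measured on the training samples, so generalization plays no role. Random guessing is correct with probability $1/K$.

**Definition 4 (Strategy).** The *view* of class $k$ is the family $(z^{-1}(l))_{l\in S_k}$. A *strategy with wiring* $S$ chooses each $w^k\in\mathbb R^J$ as a function of the input set, the view of $k$, and a random seed common to all classes.

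Every CRN with wiring $S$ implements such a strategy. Indeed, the weight species of class $k$ and the species upstream of them obey a closed system of rate equations. This system is driven only by the inputs and the labels in $S_k$, and its solution is unique.

**Definition 5 (Guaranteed accuracy).** The *guaranteed accuracy* of a wiring is

$$\operatorname{Acc}(S):=\inf_{\text{input sets}}\ \sup_{\text{strategies}}\ \min_{z\text{ feasible}}\ \mathbb E\,[\operatorname{acc}(w,z)],$$

where the infimum is over input sets that admit a feasible task.

Allowing negative weights strengthens the upper bounds below. All our lower bounds use weights in $\mathcal P_J$.

## 5 Theoretical results

The results hold at every depth $n$.

### 5.1 Independent classes

**Theorem 6 (Accuracy without crosstalk).** If $S_k=\{k\}$ for all $k$, then

$$\frac2K\le\operatorname{Acc}(S)\le\frac3K .$$

More generally, suppose the classes are partitioned into compartments of at most $s$ classes, and each $S_k$ lies in the compartment of $k$. Then $\operatorname{Acc}(S)\le(s+2)/K$.

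The proof is in Appendix 7.2.4. The hard tasks have bounded fluxes, balanced classes and repetitive samples, so they fall within the scope of the oracle inequality of Jaffard and Sbalzarini. That inequality thus has no counterpart for accuracy. No replacement for their expert aggregation reactions changes this, as long as the classes stay independent.

The hard input set contains one block of $K$ marker fluxes for each candidate task. In each block, the marker of the class assigned by that task is highest. A class cannot distinguish the true block from the many others that agree with its view, and the outputs of classes that rely on different blocks are not comparable.

### 5.2 Arbitrary wirings

**Theorem 7 (Crosstalk governs accuracy).** For every wiring $S$ with crosstalk number $\omega$,

$$\frac{\omega}{K}\le\operatorname{Acc}(S)\le\frac{1+r\log_{r+1}K}{K},\qquad r=3\omega+1 .$$

If $S$ is transitive, the upper bound holds with $r=\omega+2$.

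The proof is in Appendix 7.2.5. In particular, $\operatorname{Acc}(S)$ is of order $\omega/K$ whenever $\omega\ge K^c$ for a fixed $c>0$. Treating the cases $\omega\ge\sqrt K$ and $\omega<\sqrt K$ separately gives a criterion: *as $K\to\infty$, the guaranteed accuracy stays bounded away from zero if and only if $\omega/K$ does.*

Access to many labels is not enough. Arrange the classes in families of $t$, and let each class see every label except those of the other $t-1$ members of its family. Then $\omega=K/t$, so for fixed $t$,

$$1/t\le\operatorname{Acc}(S)\le3/t+o(1).$$

Hiding $99$ labels from each class, out of arbitrarily many, caps the guarantee at about $3\%$.

One-way communication is not enough either. Suppose that classes are added one by one, each with access to all inputs and all earlier labels, and that earlier weights are never revised. Then $S_k=[k]$, and the guarantee is at most $(1+\frac32\log_2K)/K$. This applies equally to any algorithm for class-incremental learning with fixed features and frozen linear heads.

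The logarithm in Theorem 7 is needed.

**Proposition 8 (Cascades).** Let $K=(\omega+1)^h$ with $\omega,h\ge1$. Some transitive wiring with crosstalk number $\omega$ satisfies

$$\operatorname{Acc}(S)\ge\frac{1+\omega\log_{\omega+1}K}{K}.$$

This is the transitive upper bound with $\omega$ in place of $\omega+2$. The proof is in Appendix 7.2.6.

### 5.3 One shared species

**Theorem 9 (Convergence on feasible tasks).** Let $z$ be feasible with margin $\gamma$. Run the CRN of Section 3.2 with

$$\lambda=\gamma^{-1}\ln(4K|\mathcal O|),\qquad\eta=(\lambda|\mathcal O|)^{-1},$$

for any fixed number $t\ge4\lambda^2K|\mathcal O|\ln|J|$ of epochs. For all sufficiently large $T$, the final weights have accuracy $1$.

The proof is in Appendix 7.2.7. The network performs exponentiated gradient descent (Kivinen and Warmuth, 1997) on the softmax loss. Chemical perceptrons and molecular softmax circuits are known (Banda et al., 2013; Liu and Parhi, 2019). The purpose of the theorem is to show how little has to be shared.

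### 5.4 The roles of different network components

The network discrepancy is a sum of one term per class, so independent classes can optimize it. Accuracy compares the outputs sample by sample and has no such decomposition.

The obstruction needs both the linear forward pass and the lack of crosstalk. Theorem 9 keeps the former and succeeds. Conversely, independent classes succeed if each has a hidden layer. Class $k$ takes a feasible family $q$ for any task consistent with its view, and tests whether $(q^k-q^l)\cdot\Phi(o)>0$ for all $l\ne k$. This test recognizes its samples exactly.

Multiplication by mass action does not replace such a layer. For each $n$, the upper bounds hold with all fluxes of depth $n$ available.

## 6 Conclusion

We bounded the accuracy of every learning CRN with a linear forward pass in terms of its wiring alone. The bounds differ by at most $1/K$ for independent classes, and by a necessary logarithmic factor in general. They give a structural test for reaction networks: to learn all feasible tasks with constant accuracy, a constant fraction of the classes must influence one another.

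These are worst-case results, and they do not conflict with good performance on handwritten digits. Our hard tasks have very many inputs and very small margins. The strategies behind the lower bounds in Theorems 6 and 7 and Proposition 8 are not given as reactions. We leave open the exact constant between $2$ and $3$, and the best guarantee when the margin is bounded below.

## 7 Appendix

Throughout, $\delta\in(0,1/2)$ is small, and $O(\delta)$ hides constants that depend only on $K$.

### 7.1 Preliminary results

We use three classical facts.

- **Vapnik and Chervonenkis (1971).** For i.i.d. points in $\mathbb R^J$, empirical frequencies converge in probability to the true probabilities, uniformly over all intersections of $K-1$ open halfspaces.
- **Hoeffding (1963).** Suppose a proportion $p$ of a finite set is marked. A uniform $N$-element subset has more than $(p+t)N$ marked points with probability at most $e^{-2t^2N}$.
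- **Motzkin and Straus (1965).** In a graph with clique number at most $\omega$, give the vertices weights $\theta_y\ge0$ of total $\Theta$. The sum of $\theta_y\theta_{y'}$ over ordered pairs of equal or non-adjacent vertices is at least $\Theta^2/\omega$.

For $\xi\in[1,\infty)^K$, let $\xi^{(l)}$ be $\xi$ with its $l$-th coordinate *reset* to $1$. Define

$$\varphi_l(\xi):=\frac{\langle\xi_{l'}\rangle_{l'\in[K]}-\xi_l}{2\max\xi}\in\left[-\tfrac12,\tfrac12\right].$$

The vector $\varphi(\xi)$ has zero sum and is unchanged by scaling $\xi$. If $c\in\mathbb R^K$ has zero sum, then $c\cdot\varphi(\xi)=-c\cdot\xi/(2\max\xi)$.

**Lemma 10.** There are $\alpha\in(0,1]$ and $\kappa\in(0,2^{-n}]$ with the following properties. Let the $\ln\xi_l$ be independent exponential variables of rate $\alpha$. For each nonzero $c$ with zero sum, with probability at least $1-\delta$, the vector $\xi$ is *regular for* $c$, meaning that

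- (a) some index $l$, called *leading*, satisfies $|c_l|\xi_l>\frac34\sum_{l'}|c_{l'}|\xi_{l'}$;
- (b) $|c\cdot\varphi(\xi')|\ge\kappa\|c\|_1$ for all $\xi'\in\{\xi,\xi^{(1)},\dots,\xi^{(K)}\}$.

Moreover, every scale-invariant Borel set $E$ satisfies

$$\sum_l\mathbb P(\xi^{(l)}\in E)=K\,\mathbb P(\xi\in E).\tag{1}$$

*Proof.* If (a) fails, two nonzero terms $|c_l|\xi_l$ are within a factor $3K$ of each other. Each $\ln\xi_l$ has density at most $\alpha$, so this has probability at most $K^2\alpha\ln(3K)$. Choose $\alpha$ to make this at most $\delta/2$.

For (b), normalize $\|c\|_1=1$. Then $c$ has a coordinate $\ge1/(2K)$ and another $\le-1/(2K)$. At least one of them is not reset in $\xi'$, and each $\xi_l$ has density at most $1$. Hence $c\cdot\xi'$ has density at most $2K$. Choose $Q$ with $\mathbb P(\max\xi>Q)\le\delta/4$. Then (b) fails with probability at most $\delta/4+8K(K+1)Q\kappa$, which is at most $\delta/2$ for small $\kappa$.

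Finally, by memorylessness, $\xi/\min\xi$ has the law of $\xi^{(l)}$ for an independent uniform index $l$. This gives (1). ∎

By (a), *resetting a non-leading coordinate does not change the sign of $c\cdot\varphi(\xi)$.*

### 7.2 Proofs

#### 7.2.1 The hard input set

The construction depends only on $K$, $n$ and $\delta$, so it serves for all wirings. Choose $N$ such that

$$K^3\log_2(K^{KN+1})\,e^{-2\delta^2N/K^2}\le\delta.\tag{2}$$

Let $B$ be a set of $KN$ points, and let $\mathcal Z$ be the set of maps $B\to[K]$ that take each value $N$ times. The inputs are indexed by $I=\mathcal Z\times[K]\times[n]$. For $i=(\beta,l)\in\mathcal Z\times[K]$, we call $\{i\}\times[n]\in J$ a *row*.

Let $\zeta$ be the following collection of independent variables, with $R$ chosen below:

- for $\beta\in\mathcal Z$, a vector $\xi_\beta$ as in Lemma 10, and a scale $\Lambda_\beta$ with $\ln\Lambda_\beta$ uniform on $[-R,0]$;
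- for $i\in\mathcal Z\times[K]$ and $2\le t\le n$, a number $\rho_{i,t}$ with $\ln\rho_{i,t}$ uniform on $[-R,0]$.

The sample $(b,\zeta)$, for $b\in B$, has concentrations

$$x^{i,1}=\frac{f_i}{\rho_{i,2}\cdots\rho_{i,n}},\qquad x^{i,t}=\rho_{i,t}\ \ (t\ge2),\qquad\text{where }f_{\beta,l}=1+\Lambda_\beta\,\varphi_l\big(\xi_\beta^{(\beta(b))}\big).$$

Row $i$ has flux $f_i$. Almost surely, $l\mapsto f_{\beta,l}$ has its unique maximum at $l=\beta(b)$. So for each $z\in\mathcal Z$, the labeling $(b,\zeta)\mapsto z(b)$ is realized by putting all the weight of class $k$ on row $(z,k)$.

**Blocks.** If $j\in J$ is not a row, then $\Phi^j=\Lambda_jG_j$. Here $G_j\in[2^{-n},2^n]$ is a product of at most $n$ of the $f_i$, and

$$\Lambda_j=\prod_{i}\prod_{t\ge2}\rho_{i,t}^{\,\mathbb 1_{(i,t)\in j}-\mathbb 1_{(i,1)\in j}} .$$

Since $j$ contains no full row, $(i,1)\in j$ exactly when some $\rho_{i,t}$ has exponent $-1$. The exponents therefore determine $j$ and are not all zero.

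Let the set $\mathcal B$ of *blocks* consist of $\mathcal Z$, these sets $j$, and a symbol $0$ with $\Lambda_0=1$. For $a\in\mathbb R^J$ and $\beta\in\mathcal Z$, let $a_\beta\in\mathbb R^K$ be the coefficients of the rows $(\beta,l)$, minus their mean. Let $a_0$ be the sum of all row coefficients, and $a_j$ the coefficient of a non-row $j$. Put $\|a\|_\beta=\|a_\beta\|_1$ for every block. Then

$$a\cdot\Phi=\sum_{\beta\in\mathcal Z}\Lambda_\beta\;a_\beta\cdot\varphi\big(\xi_\beta^{(\beta(b))}\big)+a_0+\sum_{j\text{ not a row}}\Lambda_jG_ja_j.\tag{3}$$

The term of block $\beta$ has absolute value at most $2^n\Lambda_\beta\|a\|_\beta$.

Let $C=\max(2^n/\kappa,\,K|\mathcal Z|)$. We say that $\beta$ *dominates* $a$ if

$$\Lambda_\beta\|a\|_\beta>C\sum_{\beta'\ne\beta}\Lambda_{\beta'}\|a\|_{\beta'} .$$

In that case, $a\cdot\Phi$ has the sign of the term of $\beta$ in (3), provided that $\beta\notin\mathcal Z$ or that $\xi_\beta$ is regular for $a_\beta$. If $\beta\notin\mathcal Z$, this sign depends neither on $b$ nor on the vectors $\xi$.

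For distinct blocks, $\ln(\Lambda_\beta/\Lambda_{\beta'})$ is a nonzero integer combination of independent uniform variables, so it has density at most $1/R$. If $a_0\ne0$ and no block dominates $a$, then two nonzero numbers $\Lambda_\beta\|a\|_\beta$ are within a factor $C|\mathcal B|$. This has probability at most $|\mathcal B|^2\ln(C|\mathcal B|)/R$. Choose $R$ to make it at most $\delta/(K|\mathcal Z|)^2$.

**A finite input set.** By uniform convergence, there are realizations $\zeta_1,\dots,\zeta_m$ with the following property. For all $b$, all $k$ and all real weights, the frequency with which class $k$ strictly wins on the samples $(b,\zeta_t)$ is within $\delta$ of its probability under $\zeta$. We can take all coordinates of all $\xi_\beta$ in these realizations to exceed $1$.

Set $\mathcal O=B\times[m]$, and multiply all concentrations by one constant to bring them into $[0,1]$. Every $z\in\mathcal Z$ is then a feasible task. Up to an error $\delta$, we may compute accuracies with the random $\zeta$, and we do so from now on.

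The sum $\sum_lf_{\beta,l}$ is constant, so a strategy can add a bias to each output. Our bounds therefore also hold if ties are broken by a fixed or random priority.

#### 7.2.2 The blocks known to a class

Fix a wiring, a strategy and its seed. Let $V$ consist of the weight vectors indexed by a class and one of its possible views of a task in $\mathcal Z$. Then $|V|\le K|\mathcal Z|\le C$. Perturb these vectors slightly so that their values $a_0$ are pairwise distinct. Since $\mathcal O$ is finite, this loses no correctly classified sample.

With probability at least $1-\delta$, every difference of two distinct elements of $V$ has a dominating block. Fix scales $(\Lambda_\beta)_{\beta\in\mathcal B}$ for which this holds.

The next lemma shows that two classes cannot pool their views through cancellations in $w^k-w^{k'}$. Its proof uses the heavy–light argument of Sleator and Tarjan (1983).

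**Lemma 11.** Each $a\in V$ can be given a list of at most $\log_2|V|$ blocks such that, for distinct $a,a'\in V$, the block dominating $a-a'$ is in the list of $a$ or in the list of $a'$.

*Proof.* Color each pair by its dominating block $\beta$, and call $\Lambda_\beta\|a-a'\|_\beta$ its length. Take a longest pair, of length $\ell$ and color $\beta$, and consider the graph formed by the pairs of other colors.

The ends of an edge of this graph are less than $\ell/C$ apart in the seminorm $\Lambda_\beta\|\cdot\|_\beta$. Since $|V|\le C$, no path joins the ends of the longest pair. The graph thus has several components, and all pairs between components have color $\beta$.

Add $\beta$ to the list of every vector outside one largest component, and recurse inside each component. Each time a vector receives a block, the set containing it is at least halved. ∎

Now draw $z$ uniformly from $\mathcal Z$, and let $w^1,\dots,w^K$ be the resulting weights. Let $\beta(k,k')$ be the block dominating $w^k-w^{k'}$. We say that $k$ *knows* the blocks in the list of $w^k$. Thus $\beta(k,k')$ is known by $k$ or by $k'$.

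For $\beta\in\mathcal Z$, define the overlaps

$$\theta_\beta(y,l):=\frac{|z^{-1}(y)\cap\beta^{-1}(l)|}{N},\qquad\text{so that }\sum_y\theta_\beta(y,l)=1 .$$

With probability at least $1-\delta$ over $z$,

$$\theta_\beta(y,l)\le\frac{1+\delta}{K-|S_k|}\quad\text{whenever }k\text{ knows }\beta\in\mathcal Z,\ y\notin S_k,\ l\in[K].\tag{4}$$

To see this, condition on the view of $k$, which fixes its list. Then $z^{-1}(y)$ is a uniform $N$-element subset of the $N(K-|S_k|)$ points whose labels $k$ does not see. At most $N$ of these points lie in $\beta^{-1}(l)$. By Hoeffding's inequality, each instance of (4) fails with probability at most $e^{-2\delta^2N/K^2}$. A union bound over $k,y,l$ and the list, together with (2), proves the claim.

Fix $z$ satisfying (4). The vectors $\xi_\beta$ are still independent, with the law of Lemma 10.

#### 7.2.3 Two bounds on the contribution of a block

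Let $\mathcal A$ be $K$ times the fraction of $b\in B$ for which $(b,\zeta)$ is correctly classified. For the upper bounds, it suffices to bound $\mathbb E\mathcal A$ up to $O(\delta)$ and let $\delta\to0$.

Let $\mathcal G$ be the event that $\xi_\beta$ is regular for $(w^k-w^{k'})_\beta$ whenever $\beta=\beta(k,k')\in\mathcal Z$. It has probability $1-O(\delta)$.

We compare each sample with a reference sample in which no coordinate is reset. Say that $k$ *beats* $k'$ if, without any reset, the term of block $\beta(k,k')$ in (3) is positive for $a=w^k-w^{k'}$. On $\mathcal G$, this is the strict total order of the outputs on the reference sample.

Let $E_v$ be the event that class $v$ beats all others, and let $P_v=\mathbb P(E_v)$. These events are disjoint and cover $\mathcal G$. We discard the classes $v$ with $P_v=0$. For $\beta\in\mathcal Z$, put

$$
\begin{aligned}
Y_{v,\beta}&:=\{y\ne v:\ \beta(v,y)=\beta\},\\
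E_{v,\beta}&:=\{\xi:\ (w^v-w^y)_\beta\cdot\varphi(\xi)>0\ \text{ for all }y\in Y_{v,\beta}\},
\end{aligned}
$$

and $p_{v,\beta}:=\mathbb P(\xi_\beta\in E_{v,\beta})$. Comparisons decided by blocks outside $\mathcal Z$ are deterministic, so independence gives

$$P_v=\prod_{\beta\in\mathcal Z}p_{v,\beta}.\tag{5}$$

On $\mathcal G\cap E_v$, a sample of class $y\ne v$ can be correct only if $\beta(v,y)\in\mathcal Z$ and the reset in that block reverses the comparison of $y$ with $v$. Hence, on this event,

$$\mathcal A\le1+\sum_{\beta\in\mathcal Z}g_{v,\beta},\qquad g_{v,\beta}:=\sum_{y\in Y_{v,\beta}}\sum_l\theta_\beta(y,l)\,\mathbb 1\Big\{(w^v-w^y)_\beta\cdot\varphi\big(\xi_\beta^{(l)}\big)<0\Big\}.\tag{6}$$

On the same event, only the leading index $l_y$ of $(w^v-w^y)_\beta$ can reverse the comparison. So class $y$ contributes at most $\theta_y:=\theta_\beta(y,l_y)$ to (6). Note also that fewer than $K^2$ of the sets $Y_{v,\beta}$ are nonempty.

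**Lemma 12.** $\mathbb E[\mathbb 1_{E_v}\,g_{v,\beta}]\le P_v\,(1/p_{v,\beta}-1)+O(\delta)$.

*Proof.* Write $E=E_{v,\beta}$, $p=p_{v,\beta}$ and $\xi=\xi_\beta$. Since $\sum_y\theta_\beta(y,l)=1$, we have $g_{v,\beta}\le\sum_l\mathbb 1\{\xi^{(l)}\notin E\}$. By (1),

$$\sum_l\mathbb P(\xi\in E,\ \xi^{(l)}\notin E)=\sum_l\mathbb P(\xi\notin E,\ \xi^{(l)}\in E).$$

If $\xi\notin E$, one of the inequalities defining $E$ fails. On $\mathcal G$, only a reset of its leading index can repair it. The right side is therefore at most $1-p+O(\delta)$. Multiplying by $P_v/p\le1$, the probability of the conditions on the other blocks, gives the claim. ∎

**Lemma 13.** On $\mathcal G\cap E_v$, we have $g_{v,\beta}\le r+O(\delta)$, with $r$ as in Theorem 7.

*Proof.* We first show that if $y,y'\in Y_{v,\beta}$ and $l_y\ne l_{y'}$, then $\beta(y,y')=\beta$. Let $c=(w^v-w^y)_\beta$, $c'=(w^v-w^{y'})_\beta$ and $\xi=\xi_\beta$. Using (a) at the two leading indices, and then (b), gives

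$$\sum_l|c_l-c'_l|\,\xi_l\ge\frac12\sum_l(|c_l|+|c'_l|)\,\xi_l\ge\kappa\,(\|c\|_1+\|c'\|_1)\max\xi .$$

Thus $\|w^y-w^{y'}\|_\beta\ge\kappa(\|c\|_1+\|c'\|_1)$. By the triangle inequality through $w^v$,

$$\sum_{\beta'\ne\beta}\Lambda_{\beta'}\|w^y-w^{y'}\|_{\beta'}<\frac{\Lambda_\beta}{C}(\|c\|_1+\|c'\|_1)\le\Lambda_\beta\|w^y-w^{y'}\|_\beta .$$

No other block can then dominate $w^y-w^{y'}$, so $\beta(y,y')=\beta$. In particular, $y$ or $y'$ knows $\beta$.

It follows that the members of $Y_{v,\beta}$ that do not know $\beta$ all have the same leading index. Their total contribution is at most $1$.

Let $Y$ be the set of members that know $\beta$, and let $\Theta=\sum_{y\in Y}\theta_y$. By (4),

$$\sum_{y\in Y\setminus S_k}\theta_y\le1+\delta\qquad\text{for every }k\in Y.\tag{7}$$

Apply the Motzkin–Straus inequality to the graph of linked classes in $Y$. Since $\theta_y\le1$,

$$\frac{\Theta^2}{\omega}\le\sum_{y\in Y}\theta_y^2+2\sum_{k\in Y}\theta_k\sum_{y\in Y\setminus S_k}\theta_y\le(3+2\delta)\,\Theta .$$

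Hence $g_{v,\beta}\le1+\Theta\le3\omega+1+O(\delta)$.

If $S$ is transitive and $Y\neq\emptyset$, choose $k\in Y$ with $|S_k|$ minimal. Every $y\in Y\cap S_k$ has $S_y=S_k$, so these classes are pairwise linked and there are at most $\omega$ of them. With (7), this gives $\Theta\le\omega+1+\delta$. ∎

#### 7.2.4 Proof of Theorem 6

**Upper bound.** We may assume that $s<K$ and that each $S_k$ is the whole compartment of $k$. Call $(v,\beta)$ *private* if $Y_{v,\beta}$ is nonempty and lies in a single compartment other than that of $v$.

Work on $\mathcal G\cap E_v$, and let $s'\le s$ be the size of the compartment of $v$. Its classes contribute at most $s'$ to $\mathcal A$. Consider a class $y$ outside it, with $\beta=\beta(v,y)\in\mathcal Z$.

- If some class outside the compartment of $y$ knows $\beta$, then $\theta_y\le(1+\delta)/(K-s)$ by (4).
- Otherwise, $v$ does not know $\beta$. Every member of $Y_{v,\beta}$ then knows $\beta$, and so lies in the compartment of $y$. Thus $(v,\beta)$ is private.

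Since $s'+(K-s')/(K-s)\le s+1$, Lemma 12 gives

$$\mathbb E\mathcal A\le s+1+\sum_{(v,\beta)\text{ private}}P_v\,(1/p_{v,\beta}-1)+O(\delta).$$

By (5), each summand is the probability of the event $F_{v,\beta}$ that $v$ beats all other classes outside $Y_{v,\beta}$, but not all classes in it.

On $\mathcal G\cap F_{v,\beta}$, the classes ranked above $v$ form a nonempty subset of $Y_{v,\beta}$. Let $k$ be the top class. Then $v$ is the highest class outside the compartment of $k$, and $\beta=\beta(v,k)$. The ranking thus determines $(v,\beta)$, so these events are disjoint on $\mathcal G$. We conclude that $\mathbb E\mathcal A\le s+2+O(\delta)$. Taking $s=1$ gives the bound $3/K$.

**Lower bound.** In all lower bounds, we construct weights $\Delta^k$ with zero sum, from a finite set determined by the input set. Scaling them by a common small constant and adding the uniform vector puts them in $\mathcal P_J$ without changing the accuracy.

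For a vector $\Delta$, let $\operatorname{Pos}(\Delta)=\{o:\Delta\cdot\Phi(o)>0\}$. Class $k$ chooses, by a fixed convention, a zero-sum $\Delta^k$ that minimizes $|\operatorname{Pos}(\Delta^k)|$ subject to $\operatorname{Pos}(\Delta^k)\supset z^{-1}(k)$. If $q$ is feasible for $z$, every $q^k-q^l$ with $l\neq k$ is a candidate. A sample belongs to at most one of $\operatorname{Pos}(q^k-q^l)$ and $\operatorname{Pos}(q^l-q^k)$, so

$$\sum_k|\operatorname{Pos}(\Delta^k)|\le\frac1{K-1}\sum_k\sum_{l\ne k}|\operatorname{Pos}(q^k-q^l)|\le\frac{K|\mathcal O|}2 .$$

Use the seed to draw a uniform permutation $\pi$ of $[K]$, and multiply $\Delta^k$ by $\tau^{\pi(k)}$. For $\tau>0$ small enough, depending only on the input set, the winner on $o$ is the first class in this order with a positive score. If $\nu(o)$ classes have a positive score, the true class is among them and wins with probability $1/\nu(o)$. By Jensen's inequality, the expected accuracy is at least $1/\langle\nu(o)\rangle_o\ge2/K$. ∎

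#### 7.2.5 Proof of Theorem 7

**Upper bound.** For $u\ge0$, concavity gives $\min(r,u)\le r\log_{r+1}(1+u)$. Lemmas 12 and 13 therefore imply

$$\mathbb E[\mathbb 1_{\mathcal G\cap E_v}\,g_{v,\beta}]\le r\,P_v\log_{r+1}(1/p_{v,\beta})+O(\delta).$$

Sum over the pairs with $Y_{v,\beta}\ne\emptyset$, and use (5) and (6):

$$\mathbb E\mathcal A\le1+r\sum_vP_v\log_{r+1}(1/P_v)+O(\delta)\le1+r\log_{r+1}K+O(\delta).$$

The last step is the entropy bound for at most $K$ numbers whose sum is $1-O(\delta)$.

**Lower bound.** Take $\omega$ pairwise linked classes. They all see the sample sets of these $\omega$ classes. By a fixed convention, they select the same feasible task consistent with these sets, and the same feasible family $q$ for it. Each of them uses $\Delta^k=q^k-\langle q^l\rangle_{l\in[K]}$, and all other classes use $0$. Every sample of the $\omega$ classes is then correctly classified. ∎

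#### 7.2.6 Proof of Proposition 8

We encode a decision tree in linear scores, as Daniely et al. (2012) do for binary trees.

Place one class at level $0$, and $(\omega+1)^{t-1}$ groups of $\omega$ classes at each level $t\in[h]$. Let $S_k$ consist of the group of $k$ and all lower levels. This wiring is transitive and has crosstalk number $\omega$.

There are as many groups at level $t$ as classes below level $t$. Use the seed to match them uniformly, independently for each $t$, and call the class matched to a group its *parent*. Each group selects a feasible task consistent with its view and a feasible family $q$ for it. Feasibility implies that no vector $\Phi(o)$ is constant, so after a small zero-sum perturbation, $q$ has no ties on any sample.

The class at level $0$ uses the zero vector. A class $k$ at level $t$ with parent $p$ uses

$$\Delta^k=\Delta^p+\tau^t(q^k-q^p),$$

which it can compute from its view and the seed.

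For small $\tau$, induction shows that the scores of the classes below level $t$ differ pairwise by at least a constant times $\tau^{t-1}$. Adding level $t$ therefore replaces the current winner $p$ by the best class, according to $q$, among $p$ and the group matched to it.

A correctly classified sample stays correct. A sample of a class at level $t$ becomes correct exactly when its group is matched to the current winner, which has probability $(\omega+1)^{-(t-1)}$. Level $0$ thus contributes $1/K$ to the expected accuracy, and each further level contributes $\omega/K$. ∎

#### 7.2.7 Proof of Theorem 9

The rate equations in each window are linear in the species that change. In windows 2 and 4, they relax exponentially to

$$d=\frac1{\sum_ku^k},\qquad u^k=1,\qquad w^{j\to k}=\frac{h^{j\to k}}{\sum_{j'}h^{j'\to k}},$$

the last one only at the end of an epoch. By induction over the finitely many windows, as $T\to\infty$ the concentrations at the end of each window converge to those obtained with exact relaxation. Accuracy $1$ is an open condition on the weights, so it suffices to treat this limit.

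Window 1 then gives $u^k=\exp(\lambda\,w^k\cdot\Phi(o))$. Window 3 multiplies $h^{j\to k}$ by $\exp\big(\eta\,(\mathbb 1_{z(o)=k}-d\,u^k)\,\Phi^j(o)\big)$. Put $\mu=\lambda^2|\mathcal O|$ and

$$\mathcal L(w)=\sum_{o\in\mathcal O}\Big(\ln\sum_ke^{\lambda w^k\cdot\Phi(o)}-\lambda\,w^{z(o)}\cdot\Phi(o)\Big).$$

One epoch maps $w_t$ to $w_{t+1}\propto w_t\exp(-\nabla\mathcal L(w_t)/\mu)$, normalized within each class.

The rest is the standard analysis of mirror descent (see Bauschke et al., 2017). Let $\operatorname{KL}$ denote relative entropy summed over the classes. The function $\mathcal L$ is convex, and its second derivative in a direction $\Delta$ is at most $\mu\sum_k\|\Delta^k\|_1^2$. By Pinsker's inequality,

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)+\nabla\mathcal L(w_t)\cdot(w_{t+1}-w_t)+\mu\operatorname{KL}(w_{t+1}\|w_t).$$

For every $q\in(\mathcal P_J)^K$, the update satisfies

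$$\nabla\mathcal L(w_t)\cdot(w_{t+1}-q)=\mu\big(\operatorname{KL}(q\|w_t)-\operatorname{KL}(q\|w_{t+1})-\operatorname{KL}(w_{t+1}\|w_t)\big).$$

Together with convexity, these give

$$\mathcal L(w_{t+1})\le\mathcal L(q)+\mu\big(\operatorname{KL}(q\|w_t)-\operatorname{KL}(q\|w_{t+1})\big).$$

Taking $q=w_t$ shows that $\mathcal L(w_t)$ does not increase. Taking $q$ feasible with margin $\gamma$ and summing over epochs gives

$$\mathcal L(w_t)\le K|\mathcal O|e^{-\lambda\gamma}+\frac{\mu K\ln|J|}{t}\le\frac12<\ln2 .$$

Every term of $\mathcal L$ is nonnegative, and a misclassified or tied sample contributes at least $\ln2$. Hence every sample is correctly classified. ∎
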